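# Hyperplane-based signed-rank tests without elliptical symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The χ² calibration and the efficiency theory of hyperplane-based signed-rank tests have so far required elliptical distributions. This article builds an affine invariant one-sample test from the hyperplanes behind randomized lift-interdirections and analyses it for general absolutely continuous observations in $\mathbb R^p$. Under central symmetry, the $\chi^2_p$ critical values larger than $p+2$ are asymptotically conservative, uniformly in the distribution, if $p$ is of smaller order than both the sample size $n$ and the number of hyperplanes. In fixed dimension, the test is consistent against every asymmetric distribution. It also obeys a bound of Hodges–Lehmann type. To reach a given power against local shifts of any symmetric distribution with finite covariance matrix, it needs at most $O(p^2)$ times as many observations as the Hotelling test. The factor does not depend on $p$ under a regularity condition met by all log-concave distributions. Under that condition, the test attains the minimax separation rate with a constant multiple of $p$ hyperplanes, provided that $n$ exceeds a constant multiple of $p^2$.

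*Keywords:* Lift-interdirection; Signed-rank test; Central symmetry; Hodges–Lehmann bound; Exclusion principle

## 1. Introduction

Univariate signed-rank tests are trusted for two reasons. Their level is right for every continuous symmetric distribution, and they never lose much against the $t$ test (Hodges and Lehmann, 1956). It is hard to keep both guarantees in several dimensions together with affine invariance. The depth-based runs tests of Dyckerhoff et al. (2015) are invariant and asymptotically distribution-free, but bivariate. The invariant omnibus test of Henze et al. (2003) relies on the sample covariance matrix. The transportation-based tests of Huang and Sen (2023) are distribution-free, but they use a Euclidean cost and their efficiency bounds concern special classes of distributions.

Counting hyperplanes gives invariance without any scatter estimator. Randles (1989) obtained signs in this way, Hallin and Paindaveine (2002) used them in optimal tests, and Oja and Paindaveine (2005) added ranks based on lift-interdirections. Hudecová et al. (2020) and Hudecová and Šiman (2022, 2024) made these tools computable by sampling the hyperplanes and their symmetrization. The theory of all these signed-rank tests assumes elliptical observations, a limitation stressed by Hudecová and Šiman (2022).

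This article shows that the randomized hyperplanes support a theory without that assumption. It introduces a statistic $T$ and proves the following for absolutely continuous data.

- The $\chi^2_p$ critical values above $p+2$ are asymptotically valid for $T$, uniformly over all centrally symmetric distributions, whenever $p$ is small relative to the numbers of observations and hyperplanes.
- For fixed $p$, the test detects every asymmetric distribution. It also detects shifts of order $n^{-1/2}$ without moment assumptions.
- Against local shifts with finite covariance matrix, it needs at most $O(p^2)$ times the sample size of the Hotelling test. For log-concave distributions and many others, the factor is independent of $p$.

Two observations drive the proofs. First, the side of a hyperplane on which a point lies is the sign of a determinant, which is an alternating function of the points. The Pauli exclusion principle for such functions (Coleman, 1963) then bounds the spectrum of a matrix of hyperplane counts, for every configuration in general position. Second, the normalized affine dependence among $p+1$ random points generates a positive definite kernel in any two of them. This replaces the fact, central to univariate efficiency bounds, that the density of a difference of two independent copies peaks at zero.

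The generality has a price. The $\chi^2_p$ calibration is conservative, the efficiency constants are not sharp, and local optimality at elliptical distributions is not claimed.

Section 2 defines the test, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in Appendix A.

## 2. Definitions and notation

Throughout, $X_1,\dots,X_n$ are independent random vectors in $\mathbb R^p$, $p\ge2$, $n\ge p+2$, with absolutely continuous distributions. A vector $X$ is called symmetric if $X$ and $-X$ have the same distribution. The null hypothesis is
$$H_0:\ \text{every } X_i \text{ is symmetric}.$$
Any other given center is handled by shifting the data. The letters $C$ and $c$ denote positive constants that may change from line to line and depend only on their subscripts.

Let $\mathcal Q(n,p)$ be the set of $p$-element subsets $q=\{q_1<\dots<q_p\}$ of $\{1,\dots,n\}$. For $q\in\mathcal Q(n,p)$ and $s\in\{-1,1\}^p$, the sign
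$$S^q_s(x)=\operatorname{sign}\det\begin{pmatrix}1&\cdots&1&1\\ s_1X_{q_1}&\cdots&s_pX_{q_p}&x\end{pmatrix}$$
locates $x$ with respect to the hyperplane through $s_1X_{q_1},\dots,s_pX_{q_p}$. Put
$$D^q_s(x)=\tfrac12\{S^q_s(x)-S^q_s(-x)\}.$$
A design is a list of $m$ pairs $(q^k,s^k)$, and $D_k$ abbreviates $D^{q^k}_{s^k}$. The randomized lift-interdirection of $x$ is $\sum_k|D_k(x)|$, the number of design hyperplanes separating $x$ from $-x$. The new statistic keeps the signs of the summands:
$$T=p+\frac{p+1}{m(n-p)}\sum_{k=1}^m\ \sum_{\substack{i,j\notin q^k\\ i\ne j}}D_k(X_i)D_k(X_j).\tag{1}$$
It is invariant under nonsingular linear maps and takes $O(m(p^3+np))$ operations to compute. It is an energy statistic in the spirit of Székely and Móri (2001), with lift-interdirections in place of Euclidean distances. Its univariate analogue is a Cramér–von Mises statistic for symmetry (Rothman and Woodroofe, 1972).

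Two tests at level $\alpha$ are considered.

- The *$\chi^2$ test* rejects $H_0$ if $T>\chi^2_{p,1-\alpha}$, the $(1-\alpha)$-quantile of $\chi^2_p$.
- For $\varepsilon\in\{-1,1\}^n$, let $T(\varepsilon)$ be (1) with $\varepsilon_iD_k(X_i)$ in place of $D_k(X_i)$. The *sign-change test* rejects $H_0$ if $T(\varepsilon)\ge T$ for at most a fraction $\alpha$ of all $\varepsilon$.

Define the $n\times n$ matrix $\Gamma$ by
$$\Gamma_{ij}=\frac1{2^p\binom n{p+1}}\sum_{q\not\ni i,j}\ \sum_sD^q_s(X_i)D^q_s(X_j).\tag{2}$$
Under Assumption A below, the conditional mean of $T-p$ given the data is $\bar T=\sum_{i\ne j}\Gamma_{ij}$.

Suppose now that the observations share the distribution $P$ of a vector $X$, and let $P^s$ be the average of the distributions of $X$ and $-X$. Let $H$ be the hyperplane through $p$ independent points from $P^s$, with $D_H$ defined as above. For a fixed hyperplane $H$, put $\Delta(H)=\int D_H\,dP$. The *drift* of $P$ is
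$$\gamma(P)=(p+1)\,\mathrm E\,\Delta(H)^2,\qquad\text{so that}\qquad \mathrm E\,T=p+(n-p-1)\gamma(P).\tag{3}$$
In the *shift model*, $X=\theta+Z$ with $Z$ symmetric. If $Z$ has a finite covariance matrix $\Sigma$, write $\rho^2=\theta'\Sigma^{-1}\theta$. The noncentrality of the Hotelling test is then $n\rho^2$.

**Assumption A.** *The pairs $(q^k,s^k)$, $k=1,\dots,m$, are independent, uniform on $\mathcal Q(n,p)\times\{-1,1\}^p$, and independent of the data.*

**Assumption B.** *The vector $Z$ has a finite covariance matrix $\Sigma$. For some $K$, every orthogonal projection of $\Sigma^{-1/2}Z$ on a subspace of dimension at most five has a density bounded by $K$, and $\mathrm E(u'\Sigma^{-1/2}Z)^4\le K$ for all unit vectors $u$.*

Assumption A is always in force. Assumption B is used only where stated.

## 3. Theory

The first proposition recalls the elliptical theory for comparison. It is not used in the proofs.

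**Proposition 1** (Hudecová and Šiman, 2022). *Consider a random sample from an elliptical distribution centered at the origin, with $p$ fixed. Let $\widehat R_i$ be the ranks of the randomized lift-interdirections, and let $a_{ij}$ be the angles estimated by interdirections, both from independent random designs of sizes of larger order than $n$. Let $J$ be continuous on $(0,1)$, with $n^{-1}\sum_i|J(i/(n+1))|^{2+\delta}\to\int_0^1|J|^{2+\delta}<\infty$ for some $\delta>0$ and $\int_0^1J^2>0$. Then*
$$\frac p{n\int_0^1J^2}\sum_{i,j}J\Big(\frac{\widehat R_i}{n+1}\Big)J\Big(\frac{\widehat R_j}{n+1}\Big)\cos a_{ij}\ \xrightarrow{\mathcal D}\ \chi^2_p .$$

That result rests on the convergence of hyperplane counts to Mahalanobis angles and ranks. The following deterministic inequality takes over this role.

**Proposition 2.** *Suppose that $S^q_s(\pm X_i)\neq0$ for all $q$, $s$ and $i\notin q$, which holds almost surely. Then the eigenvalues of $\Gamma$ lie in $[0,1]$, $\operatorname{tr}\Gamma\le p$, and $\Gamma_{ii}\le(p+1)/n$ for all $i$.*

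Thus $\Gamma$ satisfies the same spectral constraints as the hat matrix of a regression with $p$ regressors, whatever the shape of the data cloud. This controls the level.

**Theorem 1.** *Let $H_0$ hold. The observations need not be identically distributed.*

1. *The sign-change test has level at most $\alpha$ for all $n$, $m$ and $p$.*
2. *For all $t\ge p+2$ and $\delta>0$,*
$$\mathrm P(T>t+3\delta)\le\mathrm P(\chi^2_p>t)+C\Big\{\frac{p^2}{\delta^2\min(m,n)}+\frac{p^{3/2}}{\delta^3\sqrt n}\Big\}.\tag{4}$$
3. *Fix $\alpha$, and let $p$ and $m$ vary with $n$ so that $p/\min(m,n)\to0$ and $\chi^2_{p,1-\alpha}>p+2$. Then*
$$\limsup_{n\to\infty}\ \sup_{H_0}\ \mathrm P(T>\chi^2_{p,1-\alpha})\le\alpha .$$

The condition on the quantile is mild. It means $\alpha<e^{-2}$ for $p=2$, and it holds for any $\alpha<1/2$ when $p$ is large. For fixed $p$, the number of hyperplanes may grow arbitrarily slowly.

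A conservative test is useful only if it has power. By (3), this calls for lower bounds on the drift.

**Proposition 3.** *Let $P$ be absolutely continuous.*

1. *$\gamma(P)=0$ if and only if $P$ is symmetric.*
2. *In the shift model, if $\mathrm P(\|Z\|>t)\le1/(2p+2)$ and $\|\theta\|\le t$, then*
$$\gamma(P)\ge\frac{\|\theta\|^2}{144\pi^2(p+1)t^2}.$$
3. *In the shift model with a finite covariance matrix,*
$$\gamma(P)\ge\frac1{4\pi^2(p+1)^2}\cdot\frac{\rho^2}{1+\rho^2}.$$
4. *In the shift model under Assumption B, in every dimension,*
$$\gamma(P)\ge c_K\,\frac{\rho^2}{1+\rho^2}.$$

Example 2 shows that the order $p^{-2}$ in claim 3 is sharp up to a logarithmic factor.

**Theorem 2.** *Let $\alpha,\beta\in(0,1)$ and let the observations have a common distribution $P$. The following statements hold for both the $\chi^2$ test and the sign-change test.*

1. *If $P$ is fixed and not symmetric, then the power tends to one as $n,m\to\infty$.*
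2. *Consider the shift model with $Z$ fixed, $\theta=n^{-1/2}\tau$ and $m\ge n$. If $\|\tau\|$ exceeds a constant depending on $\alpha$, $\beta$ and the distribution of $Z$, then the lower limit of the power is at least $1-\beta$.*
3. *If moreover $Z$ has a finite covariance matrix, then the same conclusion holds whenever $\tau'\Sigma^{-1}\tau\ge C_{\alpha,\beta}\,p^{5/2}$.*
4. *In the shift model under Assumption B, there is $C_*=C_{\alpha,\beta,K}$ such that the power is at least $1-\beta$ whenever*
$$n\ge C_*p^2,\qquad m\ge C_*p,\qquad \theta'\Sigma^{-1}\theta\ge C_*\sqrt p/n .$$

Suppose that $\alpha+\beta<1$. Even for normal data with known $\Sigma$, no level-$\alpha$ test has power $1-\beta$ at all $\theta$ with $\rho^2=c_{\alpha,\beta}\sqrt p/n$ (Baraud, 2002). The rate in claim 4 is therefore minimax optimal.

For any $Z$ with finite covariance matrix, the Hotelling statistic has the limit $\chi^2_p(\tau'\Sigma^{-1}\tau)$ under local shifts. So it needs $\tau'\Sigma^{-1}\tau\ge c_{\alpha,\beta}\sqrt p$ to reach power $1-\beta$. Claims 3 and 4 thus give the announced Hodges–Lehmann bounds. Whenever the Hotelling test reaches asymptotic power $1-\beta$ with $n$ observations, the new tests do so with $C_{\alpha,\beta}\,p^2n$ observations. Under Assumption B, $C_{\alpha,\beta,K}\,n$ observations suffice.

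## 4. Examples

**Example 1 (Assumption B).** Projections of isotropic log-concave vectors are isotropic and log-concave. In dimension at most five, their densities and fourth moments are bounded by absolute constants (Lovász and Vempala, 2007). Hence a single $K$ serves all log-concave distributions in all dimensions, including uniform distributions on convex bodies.

Assumption B also holds for nonsingular linear images of independent standardized components whose densities and fourth moments are bounded by $K_0$. Here $K$ depends only on $K_0$, because $k$-dimensional projections have densities at most $(CK_0)^k$ (Rudelson and Vershynin, 2015). Multivariate $t$ distributions with $\nu>4$ degrees of freedom satisfy it with $K$ depending only on $\nu$.

**Example 2 (a nearly least favorable distribution).** Let $p$ be large, $w=5p^{-1}\log p$ and $\eta>0$. Let $(G,g)\in\mathbb R^{p-1}\times\mathbb R$ be standard normal. Put $Z=(\eta G,w^{-1/2}g)$ with probability $w$ (a rare point), and $Z=(G,g)$ otherwise. Take $\theta=(0,\dots,0,r)'$ with $r>0$, so that $r^2\le2\rho^2$.

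Write $H$ as the graph of $y\mapsto b+\ell'y$. Then $|\Delta(H)|$ is the probability that the vertical distance of $Z$ from $H$ is less than $r$; see the proof of Proposition 3. Bounding the normal densities gives
$$|\Delta(H)|\le r\{(1+\|\ell\|^2)^{-1/2}+w^{3/2}\}.$$
If two of the points spanning $H$ are rare, their horizontal distance is of order $\eta$, while their vertical difference has a density bounded uniformly in $r$. On this event, $\|\ell\|\to\infty$ in probability as $\eta\to0$, uniformly in $r$. The complementary event has probability at most $(1+pw)e^{-(p-1)w}=o(p^{-3})$. For small $\eta$, it follows that $\mathrm E\Delta^2\le Cr^2w^3$, that is,
$$\gamma(P)\le C\,p^{-2}(\log p)^3\rho^2 .$$

## 5. Concluding remarks

Randomized hyperplanes give a valid, consistent and, under Assumption B, rate-optimal test without elliptical symmetry. The argument does not show that the statistic of Proposition 1 keeps its level outside the elliptical model. That statistic, with suitable scores, remains the locally optimal choice inside it.

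The best constants in Proposition 3 are left open, as is the need for $n\ge C_*p^2$ in Theorem 2. Lemma 1 below applies to any alternating function, so it may also be useful for hyperplane-based two-sample and independence tests.

## Appendix A. Proofs and auxiliary results

The proofs use Lemmas 1–3, which are stated and proved at the end.

**Proof of Proposition 2.** Equip $\{1,\dots,n\}\times\{-1,1\}$ with the counting measure. Let $\psi((i_0,\sigma_0),\dots,(i_p,\sigma_p))$ be the sign of the determinant with columns $(1,\sigma_lX_{i_l}')'$ if the indices $i_l$ are distinct, and zero otherwise. This function is alternating, and $\|\psi\|^2=(p+1)!\,2^{p+1}\binom n{p+1}$.

For $b\in\mathbb R^n$, put $f(i,\sigma)=\sigma b_i/2$, so that $\|f\|^2=\|b\|^2/2$. Lemma 1 gives
$$p!\sum_{q,s}\Big(\sum_{i\notin q}b_iD^q_s(X_i)\Big)^2\le p!\,2^p\binom n{p+1}\|b\|^2 .$$
By (2), this says that $0\le b'\Gamma b\le\|b\|^2$. Also $\Gamma_{ii}\le\binom{n-1}p/\binom n{p+1}=(p+1)/n$.

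For the trace, fix a set $r$ of $p+1$ indices, and let $\psi_r(\sigma)$ be the above sign as a function of $\sigma\in\{-1,1\}^r$. For $i\in r$, $q=r\setminus\{i\}$ and $s=\sigma|_q$, the quantity $D^q_s(X_i)^2$ indicates whether $\psi_r$ changes when $\sigma_i$ is reversed.

Negating $p$ rows of the determinant shows that $\psi_r(-\sigma)=(-1)^p\psi_r(\sigma)$. Pass from $\sigma$ to $-\sigma$ by reversing the $p+1$ coordinates in a fixed order. The number of changes of $\psi_r$ has the parity of $p$, so it is at most $p$. Averaging over $\sigma$ gives
$$\sum_{i\in r}2^{-p}\sum_sD^{r\setminus\{i\}}_s(X_i)^2\le p,$$
and averaging over $r$ gives $\operatorname{tr}\Gamma\le p$. □

**Proof of Theorem 1.** Fix $\varepsilon\in\{-1,1\}^n$. Replace each $X_i$ by $\varepsilon_iX_i$, and multiply each design sign by the $\varepsilon_i$ of its observation. Under $H_0$, this preserves the joint distribution of the data and the design. It leaves the hyperplanes unchanged and multiplies $D_k(X_i)$ by $\varepsilon_i$. The matrix with entries $D_k(X_i)\mathrm I(i\notin q^k)$ is therefore invariant in distribution under sign changes of its rows. Claim 1 follows by the usual randomization argument.

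Similarly, replacing $X_i$ by $\varepsilon_iX_i$ turns $\Gamma_{ij}$ into $\varepsilon_i\varepsilon_j\Gamma_{ij}$. So $\bar T$ is distributed as $F(\varepsilon)$, where $F(x)=\sum_{i\neq j}\Gamma_{ij}x_ix_j$ and $\varepsilon$ is now uniform and independent of the data.

Given the data, $T-p$ is an average of $m$ independent terms with mean $\bar T$. Given one hyperplane, the variables $D_k(X_i)$, $i\notin q^k$, are independent, symmetric and bounded by one. Hence
$$\mathrm E(T-p-\bar T)^2\le2(p+1)^2/m.\tag{A.1}$$

Condition on the data, and let $g$ be standard normal in $\mathbb R^n$. Following Lindeberg's method, replace $\varepsilon_i$ by $g_i$ one coordinate at a time. The function $F$ is affine in $x_i$, with slope $2\sum_{j\ne i}\Gamma_{ij}x_j$. By Khintchine's inequality and $\Gamma^2\le\Gamma$, this slope has third absolute moment at most $C\Gamma_{ii}^{3/2}$. Taylor's formula and Proposition 2 give, for smooth $\phi$,
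$$|\mathrm E\phi(F(\varepsilon))-\mathrm E\phi(F(g))|\le C\|\phi'''\|_\infty\sum_i\Gamma_{ii}^{3/2}\le C\|\phi'''\|_\infty\frac{p^{3/2}}{\sqrt n}.\tag{A.2}$$
Furthermore,
$$F(g)=g'\Gamma g-\operatorname{tr}\Gamma-\sum_i\Gamma_{ii}(g_i^2-1),\tag{A.3}$$
and the last sum has variance at most $2p(p+1)/n$.

Choose $\phi$ between the indicators of $(t-p+2\delta,\infty)$ and $(t-p+\delta,\infty)$, with $\|\phi'''\|_\infty\le C\delta^{-3}$. Apply (A.2), and apply Chebyshev's inequality to (A.1) and to the last sum in (A.3). Then $\mathrm P(T>t+3\delta)$ is at most $\mathrm P(g'\Gamma g-\operatorname{tr}\Gamma>t-p)$ plus the error term in (4). Proposition 2 and Lemma 2 prove claim 2.

For claim 3, pass to a subsequence along which $p$ is constant or tends to infinity. The assumption forces $\alpha<1/2$, so in both cases $(\chi^2_{p,1-\alpha}-p-2)/\sqrt p$ stays away from zero. Use (4) with $\delta=\eta\sqrt p$ and $t=\chi^2_{p,1-\alpha}-3\delta$, for a small $\eta>0$. The error term tends to zero. The $\chi^2_p$ density is at most $C/\sqrt p$, so the upper limit is at most $\alpha+C\eta$. Let $\eta\to0$. □

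**Proof of Proposition 3.** *Claim 1.* If $P$ is symmetric, then $\Delta=0$ because $D_H$ is odd. For the converse, let $f$ be the density of $P^s$, and write $H(u,b)=\{x:u'x=b\}$ with $\|u\|=1$. By the affine Blaschke–Petkantschin formula (Schneider and Weil, 2008, Theorem 7.2.7), the random hyperplane has a density in $(u,b)$ proportional to
$$\int_{H(u,b)^p}\mathrm{Vol}(x_1,\dots,x_p)\prod_lf(x_l)\,dx_1\cdots dx_p ,$$
where Vol is the $(p-1)$-dimensional volume of the simplex. This density is positive exactly when $f_u(b)=\int_{H(u,b)}f$ is positive.

Put $G_u(b)=\mathrm P(u'X\le b)-\mathrm P(-u'X\le b)$. Then $|\Delta(H(u,b))|=|G_u(b)|$, and $G_u$ is absolutely continuous with $|G_u'|\le2f_u$. If $\gamma(P)=0$, then for almost every $u$ we have $G_uG_u'=0$ almost everywhere, and hence $G_u\equiv0$. The characteristic function of $X$ is then real on almost every line through the origin. By continuity it is real everywhere, so $P$ is symmetric.

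*Setting for claims 2–4.* By invariance, assume $\theta=(0,\dots,0,\rho)'$ with $\rho>0$. For claim 2, only a rotation is used and $\rho$ stands for $\|\theta\|$. For claims 3 and 4, assume also $\Sigma=I$.

Write $Z=(Y,\xi)\in\mathbb R^{p-1}\times\mathbb R$. The distribution $P^s$ is that of $Z+s\theta$ with an independent uniform sign $s$. Almost surely, $H$ is the graph of an affine function $\ell$. By the symmetry of $Z$,
$$|\Delta(H)|=\tfrac12\big|\mathrm E\{\operatorname{sign}(\xi+\rho-\ell(Y))-\operatorname{sign}(\xi-\rho-\ell(Y))\}\big|=\mathrm P(|\xi-\ell(Y)|<\rho),$$
with $\ell$ held fixed.

Take independent copies $Z_i=(Y_i,\xi_i)$ and independent uniform signs $s_i$, $i=0,\dots,p$. From now on, $\xi$ denotes $(\xi_0,\dots,\xi_p)'$. Let $a=(a_0,\dots,a_p)'$ be the affine dependence of the $Y_i$:
$$\sum_ia_i=0,\qquad\sum_ia_iY_i=0,\qquad\sum_i|a_i|=1 .$$
Almost surely, it is unique up to sign and has no zero entry. Moreover, $|a_i|\le1/2$ and $\|a\|^2\le1/2$.

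*Step 1: reduction to a density at zero.* Let $\ell$ describe the hyperplane through the points $Z_l+s_l\theta$, $l\ne i$. Since $\sum_la_l\ell(Y_l)=0$,
$$a_i(\xi_i-\ell(Y_i))=a'\xi+\rho\sum_{l\ne i}a_ls_l .$$
Let $\pi_i$ be the conditional probability, given the $Z$'s, that the right-hand side is less than $\rho|a_i|$ in absolute value. Then $\mathrm E\pi_i=\mathrm E|\Delta|$.

Fix $i\ne j$, and put $x=a'\xi+\rho\sum_{l\ne i,j}a_ls_l$. Let $I$ and $I'$ be the intervals with centers $0$ and $x$ and half-lengths $\rho|a_i|$ and $\rho|a_j|$. Given the $Z$'s, $2\pi_i$ is the expected number of endpoints of $I'$ in $I$, and $2\pi_j$ is the expected number of endpoints of $I$ in $I'$. Almost surely no endpoints coincide. The two counts then add up to two if the intervals meet and to zero otherwise. So $\pi_i+\pi_j$ is the conditional probability that $I$ and $I'$ meet.

Define $\zeta^{ij}=\xi+\rho\eta$, where $\eta_l=s_l$ for $l\neq i,j$, while $\eta_i$ and $\eta_j$ are independent and uniform on $[-1,1]$. Given the $Z$'s, the variable $a'\zeta^{ij}$ has a continuous density bounded by $1/(2\rho|a_i|)$. Its value at zero, $f_{ij}$, is the conditional mean of $|I\cap I'|/(4\rho^2|a_ia_j|)$. As $|I\cap I'|\le2\rho\min(|a_i|,|a_j|)$, we obtain
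$$2\rho|a_ia_j|f_{ij}\le|a_j|\pi_i+|a_i|\pi_j .$$
Summing over the ordered pairs gives
$$(p+1)\,\mathrm E|\Delta|\ge\rho\sum_{i\ne j}\mathrm E|a_ia_j|f_{ij}.\tag{A.4}$$

*Step 2: positive definiteness.* Take $(i,j)=(0,1)$ and $\zeta=\zeta^{01}$, and condition on $(Z_l,\eta_l)$, $l\ge2$. Complete the vectors $(1,Y_l)$, $l\ge2$, to a basis of $\mathbb R^p$ by a vector $e$. For $i=0,1$, there are unique $b_i\neq0$ and $w_i=(w_{il})_{l\ge2}$ such that
$$b_i\,(1,Y_i)=e+\sum_{l\ge2}w_{il}\,(1,Y_l).$$
Put $v_i=b_i\zeta_i-\sum_{l\ge2}w_{il}\zeta_l$. The quadruples $(b_i,w_i,v_i,\xi_i)$, $i=0,1$, are conditionally independent and identically distributed. Subtracting the two relations shows that
$$a=\frac{(b_0,-b_1,w_1-w_0)}N,\qquad a'\zeta=\frac{v_0-v_1}N,\qquad N=|b_0|+|b_1|+\|w_0-w_1\|_1 .$$
Now $e^{-\|w\|_1}$ is the characteristic function of a vector of independent Cauchy variables. Therefore, for every $u\ge0$ and every integrable complex function $F_i$ of the $i$th quadruple (the same function for $i=0,1$),
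$$\mathrm E\,F_0\overline{F_1}\,e^{-uN}\ge0.\tag{A.5}$$
Indeed, the left-hand side is the mean, over the Cauchy vector $V$, of $|\mathrm E(F_0e^{-u|b_0|+\mathrm iuV'w_0}\mid V)|^2$.

Let $\kappa_t(x)=t/\{\pi(t^2+x^2)\}$, and let
$$\Phi(t)=\mathrm E|a_0a_1|\kappa_t(a'\zeta)=\mathrm E\,|b_0b_1|\,\frac{\kappa_{tN}(v_0-v_1)}N .$$
Fourier inversion gives
$$\frac{\kappa_{tN}(x)}N=\frac1{2\pi}\iint_{u>t|\omega|}e^{\mathrm i\omega x-uN}\,du\,d\omega .$$
Insert the factor $\chi_0\chi_1$ in the expectation defining $\Phi$, where $\chi_i=\mathrm I(1/L\le|b_i|\le L)$. Fubini's theorem then applies. By (A.5) with $F_i=\chi_i|b_i|e^{\mathrm i\omega v_i}$, the truncated expectation is the integral of a nonnegative function over $\{u>t|\omega|\}$. It is therefore nonincreasing in $t$.

By monotone convergence as $L\to\infty$, $\Phi$ is nonincreasing too, and this persists when the conditioning is removed. Dominated convergence and the density bound in Step 1 give $\Phi(0+)=\mathrm E|a_0a_1|f_{01}$. Consequently,
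$$\mathrm E|a_ia_j|f_{ij}\ge\mathrm E|a_ia_j|\kappa_t(a'\zeta^{ij})\qquad\text{for all }t>0,\ i\ne j.$$
Substitute this in (A.4) and apply Jensen's inequality to the variables $\eta_l$. Since $\sum_{i\ne j}|a_ia_j|=1-\|a\|^2\ge1/2$, it follows that
$$(p+1)\,\mathrm E|\Delta|\ge\frac\rho{2\pi}\,\mathrm E\,\frac t{t^2+(a'\xi)^2+\rho^2\|a\|^2}\qquad\text{for all }t>0.\tag{A.6}$$

*Claim 2.* With probability at least $1/2$, we have $|a'\xi|\le\max_i|\xi_i|\le t$. So (A.6) is at least $\rho/(12\pi t)$. Now use $\gamma(P)\ge(p+1)(\mathrm E|\Delta|)^2$.

*Claim 3.* In the notation of Step 2,
$$a_0a_1\xi_0\xi_1=-\int_0^\infty u\,(b_0\xi_0)(b_1\xi_1)e^{-uN}du .$$
Apply (A.5) with $F_i=\chi_ib_i\xi_i$, and let $L\to\infty$ under the dominating function $|\xi_0\xi_1|$. This gives $\mathrm E\,a_0a_1\xi_0\xi_1\le0$. Hence
$$\mathrm E\{(a'\xi)^2+\rho^2\|a\|^2\}\le W:=(p+1)\,\mathrm E\,a_0^2(\xi_0^2+\rho^2).$$
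Jensen's inequality in (A.6), with $t=\sqrt W$, yields $(p+1)\mathrm E|\Delta|\ge\rho/(4\pi\sqrt W)$. Therefore
$$\gamma(P)\ge\frac{\rho^2}{16\pi^2(p+1)W}.\tag{A.7}$$
As $|a_0|\le1/2$, we have $W\le(p+1)(1+\rho^2)/4$, which proves the claim.

*Claim 4.* By claim 3, we may assume $p\ge12$. Condition on $Y_6,\dots,Y_p$, and let $\bar Y$ be their average. Let $\Pi$ be the orthogonal projection on the five-dimensional orthogonal complement of the span of their differences. The vectors $V_i=\Pi(Y_i-\bar Y)$, $i=0,\dots,5$, are conditionally independent, with densities at most $K$, identity covariance matrix and mean $-\Pi\bar Y$. They satisfy $\sum_{i=0}^5a_iV_i=0$.

If $|a_0|>t\max_{1\le j\le5}|a_j|$, then $V_0$ lies in the parallelotope $t^{-1}\sum_{j=1}^5[-1,1]V_j$. Furthermore,
$$\mathrm E\det(V_1,\dots,V_5)^2=5!\,(1+\mathrm E\|\Pi\bar Y\|^2)\le3\cdot5!,$$
because $\mathrm E\|\bar Y\|^2=(p-1)/(p-5)\le2$. Thus
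$$\mathrm P\Big(|a_0|>t\max_{1\le j\le5}|a_j|\Big)\le K(2/t)^5\,\mathrm E|\det(V_1,\dots,V_5)|\le CKt^{-5}.$$

Choose $B=\lfloor p/5\rfloor$ disjoint blocks of five indices in $\{1,\dots,p\}$, and let $M_k$ be the maximum of $|a_j|$ over the $k$th block. By exchangeability, each ratio $|a_0|/M_k$ has $L^4$ norm at most $C_K$. Since $\sum_kM_k\le1$, the inequality between the harmonic and arithmetic means gives
$$|a_0|\le B^{-2}\sum_k|a_0|/M_k .$$
Hence $(\mathrm Ea_0^4)^{1/4}\le C_K/p$. The Cauchy–Schwarz inequality then gives $W\le C_K(1+\rho^2)/p$, and (A.7) completes the proof. □

**Proof of Theorem 2.** Put $\mu=\mathrm ET-p$, and assume $m\ge p$. We first show that both tests have power at least $1-\beta$ if
$$\mu\ge8\sqrt{p/(\alpha\beta)}\qquad\text{and}\qquad\operatorname{var}T\le\beta\mu^2/8.\tag{A.8}$$
Under (A.8), Chebyshev's inequality gives $T-p\ge\mu/2$ with probability at least $1-\beta/2$. This settles the $\chi^2$ test, since $\chi^2_{p,1-\alpha}-p\le\sqrt{2p/\alpha}$.

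For the sign-change test, write $T(\varepsilon)-p=\varepsilon'A\varepsilon$ with $A$ symmetric and zero on the diagonal. Given the data, $A$ is an average of $m$ independent matrices with Frobenius norms at most $p+1$, and its mean is the off-diagonal part of $\Gamma$. By Proposition 2,
$$2\,\mathrm E\|A\|_F^2\le2p+2(p+1)^2/m\le7p .$$
With probability at least $1-\beta/2$, the variance $2\|A\|_F^2$ of $T(\varepsilon)$ over $\varepsilon$ is thus at most $14p/\beta$. On that event, the test rejects whenever $T-p\ge\sqrt{14p/(\alpha\beta)}$, and $\mu/2$ exceeds this threshold.

It remains to verify (A.8). Let $d=\sup_H|\Delta(H)|\le1$. Lemma 3 gives
$$\frac{\operatorname{var}T}{\mu^2}\le C\Big\{\frac p{\mu^2}+\frac1\mu+\frac{nd^2}\mu\Big(\frac{p^2}n+\frac pm\Big)\Big\}.\tag{A.9}$$

In claim 1, $\mu/n\to\gamma(P)>0$ by Proposition 3. So (A.8) eventually holds for every $\beta$.

In claims 2 and 3, $d$ is at most the largest probability that $Z$ falls in a slab of width $2\|\theta\|$. This tends to zero by absolute continuity. As $m\ge n$, the last term in (A.9) is $o(1)/\mu$. Hence (A.8) eventually holds if $\liminf\mu\ge C_{\alpha,\beta}\sqrt p$. Claims 2 and 3 of Proposition 3 provide this under the respective conditions on $\tau$.

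In claim 4, Proposition 3 gives $\mu\ge c_Kn\rho^2/(1+\rho^2)\ge c_KC_*\sqrt p$. Assumption B gives $d\le\min(1,2K\rho)$, so that $nd^2\le C_K\mu$. For $C_*\ge1$, the right-hand side of (A.9) is then at most $C_K/C_*$. Thus (A.8) holds when $C_*$ is large enough. □

The first lemma is the classical bound on fermionic occupation numbers (Coleman, 1963).

**Lemma 1.** *Let $\nu$ be a $\sigma$-finite measure, let $\psi\in L^2(\nu^{p+1})$ be alternating, and let $f\in L^2(\nu)$. Then*
$$\Big\|\int\psi(\cdot,x)f(x)\,\nu(dx)\Big\|_{L^2(\nu^p)}^2\le\frac{\|f\|^2\|\psi\|^2}{p+1}.$$

**Proof.** Assume $\|f\|=1$, and let $\Pi_i$ be the orthogonal projection on $f$ in the $i$th variable. The left-hand side equals $\|\Pi_i\psi\|^2$ for each $i$. For $i\ne j$, the function $\Pi_i\Pi_j\psi$ is both symmetric and antisymmetric in the $i$th and $j$th variables, so it vanishes. The functions $\Pi_i\psi$ are therefore orthogonal. Their sum $\varphi$ satisfies $\|\varphi\|^2=\sum_i\|\Pi_i\psi\|^2=\langle\psi,\varphi\rangle$, whence $\sum_i\|\Pi_i\psi\|^2\le\|\psi\|^2$. □

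The next proof uses the weight-transfer method of Bock et al. (1987) and Székely and Bakirov (2003). Hallman (2024) studies the same extremal problem.

**Lemma 2.** *Let $Q=\sum_l\lambda_lg_l^2$ be a finite sum, with independent standard normal $g_l$, $\lambda_l\in[0,1]$ and $\sum_l\lambda_l\le p$. Then $\mathrm P(Q-\mathrm EQ>t-p)\le\mathrm P(\chi^2_p>t)$ for all $t\ge p+2$.*

**Proof.** Appending $L$ weights equal to $(p-\mathrm EQ)/L$ and letting $L\to\infty$ reduces the claim to the case $\mathrm EQ=p$. Discard the zero weights. If not all weights equal one, then at least two lie in $(0,1)$. Let $\lambda_j$ be the smallest weight, and let $\lambda_i<1$ be another. Transfer weight from $\lambda_j$ to $\lambda_i$ at unit speed, until $\lambda_j=0$ or $\lambda_i=1$. Finitely many transfers lead to $\chi^2_p$, so it suffices to show that $\mathrm P(Q>t)$ does not decrease during a transfer.

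Differentiating Laplace transforms shows that its derivative is $-2(\lambda_i-\lambda_j)f'(t)$. Here $f$ is the density of the sum of independent terms $R=\sum_l\lambda_l\chi^2_{\nu_l}$, with $\nu_i=\nu_j=3$ and $\nu_l=1$ otherwise. This distribution is self-decomposable, and such distributions are unimodal (Yamazato, 1978). It is thus enough to show that a maximizer $x_0$ of $f$ is at most $p+2$.

Let $f_l$ be the density of $R+\lambda_l\chi^2_2$, with independent summands. Laplace transforms give
$$xf(x)=\sum_l\nu_l\lambda_lf_l(x),\qquad 2\lambda_lf_l'=f-f_l .$$
Differentiating the first identity at $x_0$ yields $2f(x_0)=\sum_l\nu_l(f-f_l)(x_0)$. All the terms are nonnegative, because $f_l$ is an average of translates of $f$. Therefore
$$(\mathrm ER-x_0)f(x_0)=\sum_l\nu_l\lambda_l(f-f_l)(x_0)\ge2\lambda_jf(x_0).$$
Since $\mathrm ER=p+2\lambda_i+2\lambda_j$, we get $x_0\le p+2\lambda_i\le p+2$. □

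**Lemma 3.** *Let the observations have a common distribution, $n\ge\max(p^2,2p+2)$ and $m\ge p$. With $\mu=\mathrm ET-p$ and $d=\sup_H|\Delta(H)|$,*
$$\operatorname{var}T\le C\{p+\mu+\mu d^2(p^2+np/m)\}.$$

**Proof.** By (3), $\mu$ is within absolute constant factors of $np\,\mathrm E\Delta^2$. Also $\mathrm E\Delta^4\le d^2\mathrm E\Delta^2$.

Given one hyperplane, the variables $D_k(X_i)$, $i\notin q^k$, are independent with mean $\Delta$. The inner sum in (1) therefore has conditional second moment at most $C(n^2+n^4\Delta^4)$. Hence
$$\mathrm E\operatorname{var}(T\mid X_1,\dots,X_n)\le C\frac{p^2}m(1+n^2\mathrm E\Delta^4)\le C(p+\mu d^2np/m).$$

It remains to bound $\operatorname{var}\bar T$. Put $\tilde D_H=D_H-\Delta(H)$. Then
$$\bar T=(p+1)(n-p-1)(U_0+2U_1+U_2),$$
where $U_r$ is the average, over distinct observations, of a kernel $h_r(x_1,\dots,x_r;y_1,\dots,y_p)$. The kernels $h_0$, $h_1$ and $h_2$ are the averages over $s$ of $\Delta(H)^2$, $\Delta(H)\tilde D_H(x_1)$ and $\tilde D_H(x_1)\tilde D_H(x_2)$, where $H$ passes through the points $s_ly_l$. Each kernel is symmetric in the $y$'s and has mean zero in each $x$. Their squared $L^2$ norms are at most $\mathrm E\Delta^4$, $\mathrm E\Delta^2$ and $1$, respectively.

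Apply the Hoeffding decomposition in the $y$'s, and let $h_{r,j}$ be the component of order $j$. Then $\|h_r\|^2=\sum_j\binom pj\|h_{r,j}\|^2$. The statistic $U_r$ is the sum over $j$ of $\binom pj$ times a completely degenerate $U$-statistic of order $r+j$. These statistics are orthogonal, with variances at most $\|h_{r,j}\|^2/\binom n{r+j}$. For $n\ge2p+2$ and $r\le2$, the ratio $\binom pj/\binom n{r+j}$ is nonincreasing in $j\ge1$. Thus
$$\operatorname{var}U_r\le\mathrm I(r>0)\frac{\|h_{r,0}\|^2}{\binom nr}+\frac{p\,\|h_r\|^2}{\binom n{r+1}}.$$

Define the operator $(\mathcal Df)(H)=\int D_Hf\,dP^s$ on $L^2(P^s)$. Apply Lemma 1 to the sign of the determinant and the odd part of $f$. This gives $\|\mathcal D\|^2\le1/(p+1)$. Also $\operatorname{tr}\mathcal D^*\mathcal D\le1$, since $|D_H|\le1$.

The function $h_{1,0}$ is the centered version of $\mathcal D^*\Delta$, and $h_{2,0}$ is the doubly centered kernel of $\mathcal D^*\mathcal D$. Before centering, both are odd in each argument, so their norms under $P$ and $P^s$ agree. Consequently,
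$$\|h_{1,0}\|^2\le\frac{\mathrm E\Delta^2}{p+1},\qquad\|h_{2,0}\|^2\le\operatorname{tr}(\mathcal D^*\mathcal D)^2\le\frac1{p+1}.$$
Collecting the terms and using $n\ge p^2$ gives
$$\operatorname{var}\bar T\le C\{p^3n\,\mathrm E\Delta^4+(pn+p^3)\mathrm E\Delta^2+p+p^3/n\}\le C(p^2d^2\mu+\mu+p).\qquad\square$$
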